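# Collaborative filtering need not settle: arbitrary popularity dynamics at strong similarity and popularity biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation algorithms are retrained on the clicks they cause, and the outcome of this loop is usually described by a few stationary phases. We show that no such description is complete for the user–user collaborative-filtering model of Bellina *et al.* Assume that the similarity bias $\alpha$ and the popularity bias $\beta$ satisfy $\alpha\ge4$ and $(\alpha-3-1/\alpha)(\beta-2)>2$. For every Lipschitz vector field pointing into a ball, there are arbitrarily large platforms on which, with positive probability, the overall popularities of some genres follow that field forever. This holds to any prescribed accuracy, in logarithmic time, after a rescaling that does not depend on the number of users. In particular, the normalized ratings need not converge, although all users obey the same rule and similarity is symmetric. Along these trajectories distinct users stay nearly orthogonal, and no item takes an appreciable share of any user's clicks. We do not claim that such trajectories are typical.

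## I. Introduction

Recommendation algorithms decide much of what people see online, and they learn from the behavior they induce. The debate on their long-term effects centers on two end states: homogenization and filter bubbles [2]. A more basic question is whether there has to be an end state. Can an algorithm keep trends rising and falling, with no new content and no change in its users?

Bellina *et al.* [1] introduced a model in which this question is precise. Users click according to user–user collaborative filtering, with a similarity bias $\alpha$ and a popularity bias $\beta$. The authors argue from an approximate martingale property that the normalized ratings converge. Their stability analysis then leaves three phases: disorder, consensus and polarization. In this picture, for $\alpha,\beta>1$ each user ends up clicking on a single item.

Rigorous results on related models also suggest convergence. Linearly interacting urns synchronize [3], and a class of nonlinear mean-field urns has a gradient drift [4]. Averaging dynamics with bidirectional influence converge, whereas directed influence allows chaos [5]. The opinion cycles of Ref. [6] use contrarian agents on directed networks. The model of Ref. [1] has identical users, symmetric similarities and no contrarians.

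In this paper we prove that, when both biases are large enough, this model can imitate any flow that points into a ball. The imitation takes place in popularities averaged over all users, and it lasts forever in the finite stochastic system. The parameter region contains $\alpha=\beta=5$, the point used in Ref. [1] to illustrate polarization. The platforms are very large, and from a cold start we prove only that the probability is positive.

Several ingredients come from elsewhere. Realizing arbitrary vector fields inside a given model goes back to Smale, Poláčik and Vakulenko [7]. Weakly coupled saddle-nodes are a standard normal form for neural networks [8]. Encoding a linear map by its restrictions to subspaces is the Grassmann encoding of complexity theory [9]. Fluctuations are handled by the usual method of stochastic approximation [10]. The new steps are a region of rating matrices in which users keep their favorite items while their profiles move, and a way to obtain one-way couplings from symmetric similarities.

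## II. Definition of the model

There are $N$ users and $M$ items. All ratings $r_{ui}$ start from a common value $r_0>0$. Let $s_{uv}$ be the cosine of the angle between the vectors $r_u$ and $r_v$, and put

$$
F_{ui}=\frac1{Z_u}\sum_v s_{uv}^\alpha f_i(r_v),\qquad Z_u=\sum_v s_{uv}^\alpha,\qquad f_i(r)=\frac{r_i^\beta}{\sum_j r_j^\beta}.
$$

In each step, of duration $1/N$, a uniformly random user $u$ picks an item $i$ with probability $F_{ui}$, and $r_{ui}$ grows by one. The normalized ratings are $\hat r_{ui}=r_{ui}/\sum_jr_{uj}$.

A *genre* is a set $I$ of items. Its *popularity* is $N^{-1}\sum_u\sum_{i\in I}\hat r_{ui}$. Genres are only observables and do not enter the dynamics.

## III. Behavior at large biases

Throughout the paper $\alpha$ and $\beta$ are finite and satisfy

$$
\alpha\ge4,\qquad\Big(\alpha-3-\frac1\alpha\Big)(\beta-2)>2.\tag{1}
$$

This region contains the quadrant $\alpha\ge4$, $\beta\ge5$. For each $\beta>2$ it contains all large $\alpha$.

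Let $\Phi$ be a Lipschitz vector field on $\mathbb R^G$ with $x\cdot\Phi(x)<0$ for $|x|=1$. We write $\Phi_\theta$ for its flow.

**Theorem 1.** *Assume (1). For every such $\Phi$ and every $\eta>0$ there are $\rho,\delta>0$ and $z^*\in\mathbb R^G$ with the following property. For infinitely many $N$ there are $M$ and $G$ disjoint genres, with popularities $z(t)=z^*+\rho\,x(t)$, such that for every $r_0>0$, every $|x_0|\le1$ and every large integer $t_0$, the following hold together with positive probability:*

1. *$|x(t_0)-x_0|<\eta$, and*
$$\big|x(te^{\theta/\delta})-\Phi_\theta(x(t))\big|<\eta\quad\text{for all }t\ge t_0,\ \ 0\le\theta\le1/\eta;$$
2. *$s_{uv}(t)<\eta$ and $\hat r_{ui}(t)<\eta$ for all $t\ge t_0$, all $u\ne v$ and all $i$.*

*Conditionally on a suitable rating matrix at time $t_0$, the probability tends to one as $t_0\to\infty$.*

**Corollary 2.** *Under (1), there are arbitrarily large platforms on which the normalized ratings fail to converge with positive probability. The popularities of two genres oscillate forever, with an amplitude bounded below independently of $N$.*

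*Proof.* Take $G=2$ and $\Phi(x)=(\frac12-|x|)x+(-x_2,x_1)$ on the unit disk, and start on the attracting cycle $|x|=\frac12$. For small $\eta$, induction over unit intervals of $\theta$ keeps $x(t)$ near the cycle, around which it turns forever. ∎

One may equally take the Lorenz system, in coordinates in which an absorbing ellipsoid is the unit ball, cut off outside that ball. In all cases, item 2 of the theorem excludes both homogenization and single-item filter bubbles.

## IV. Reduction and construction

### A. Drift equation

In the time $\tau=\ln t$, the drift of the normalized ratings is

$$
\frac{d\hat r_u}{d\tau}=F_u(\hat r)-\hat r_u.\tag{2}
$$

A *trap of period $T$* for a flow is a nonempty compact set that the time-$T$ map sends into its own interior. For Eq. (2), interiors are taken in the product of simplices. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $\hat r^0$ be interior to a trap of period $T$ for (2). For large integers $t_0$ there are rating matrices, reached at time $t_0$ with positive probability, whose normalizations tend to $\hat r^0$. Given such a matrix, the following holds with probability tending to one. At each time $t_0e^{nT}$, $n\ge0$, the state is in the trap, and until the next such time it is within $O(t_0^{-1/3})$ of the solution of (2) started there.*

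### B. The reduced model

Suppose that every user passes on one fixed favorite item, whatever the rest of her profile does. Divide the users into finitely many *classes* $c$, with proportions $\pi_c>0$. Describe the favorites of class $c$ by a vector $V_c\in[0,\infty)^L$, whose coordinates we call *labels*. We require the $V_c$ to be linearly independent, with $\pi_c'=\pi_c-\sum_lV_{cl}>0$. The *reduced model* is

$$
\dot y_b=\frac1{Z_b}\sum_cs_{bc}^\alpha V_c-y_b,\qquad
\dot z_c=\pi_c'\sum_b\frac{\pi_bs_{bc}^\alpha}{Z_b}-z_c,\qquad
Z_b=\sum_cs_{bc}^\alpha\pi_c.\tag{3}
$$

Here $y_b\in\mathbb R^L\setminus\{0\}$, and $s_{bc}=s(y_b,y_c)$ is the absolute value of the cosine.

Let $\mathcal M$ be the affine space of states of the form

$$
y_b=\sum_cC_{bc}V_c,\qquad z_c=\pi_c'\sum_b\pi_bC_{bc},\qquad\text{with }\sum_cC_{bc}\pi_c=1.
$$

Such a state is *positive* if $0\le C_{bc}\le C_{bb}$ for all $b,c$. Equation (3) relaxes toward the point of $\mathcal M$ with $C_{bc}=s_{bc}^\alpha/Z_b$. Hence the component normal to $\mathcal M$ decays as $e^{-\tau}$.

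A user who deviates from her class is governed by the matrix $\mathsf T_b$, the derivative at $y=y_b$ of

$$
y\mapsto\frac{\sum_cs(y,y_c)^\alpha V_c}{\sum_cs(y,y_c)^\alpha\pi_c}
$$

with all $y_c$ held fixed. A trap of (3) is *coherent* if, along all trajectories starting in it, the propagators of $\dot\xi=(\mathsf T_b-1)\xi$ from $\tau'$ to $\tau$ are bounded by $Ce^{-(\tau-\tau')/4}$, with a single constant $C$.

**Proposition 4.** *Let $\alpha\ge4$. Given $\Phi$ and $\eta>0$, there are $\rho,\delta>0$, $z^*$, a reduced model with distinct classes $c_1,\dots,c_G$, and a coherent trap $\mathcal K$ of period $1/\delta$ with the following properties. Put $x=((z_{c_1},\dots,z_{c_G})-z^*)/\rho$.*

- *Trajectories from $\mathcal K$ satisfy $|x(\tau)-\Phi_{\delta\tau}(x(0))|<\eta$ for $0\le\tau\le1/\delta$.*
- *Every point of the unit ball is within $\eta$ of the value of $x$ at a positive interior state of $\mathcal K$.*

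The proof is in Appendix B.

### C. The platform

We now find the reduced model inside the original one. The structure introduced below only describes a region of rating matrices. The algorithm is unchanged.

By (1) we can fix a number $\varkappa$ with

$$
\max\Big(\frac43,\frac{\beta-1}{\beta-2}\Big)<\varkappa<\frac12\Big(\alpha-1-\frac1\alpha\Big).
$$

For a large integer $m$ put $a=\lfloor\varkappa m\rfloor$ and $k=m+a$. Choose $\omega\in[\frac32,\frac52]$ so that $n=\alpha m+a-\omega$ is an integer, and define

$$
\phi=n-a,\qquad\Delta=\phi-m-2a,\qquad\zeta=(a-1)(a+1-\omega),\qquad\lambda=\frac{\zeta+1}{\beta-1}.
$$

We fix $m\ge2$ so large that

$$
\begin{gathered}
\alpha\Delta\ge m+1,\qquad\zeta-\lambda\ge ma+2,\qquad\beta\phi\ge2k+(\alpha+1)m+1,\\
(a-m-2)n\ge ma+1,\qquad(a-1)n\ge\zeta+\lambda+1.
\end{gathered}\tag{4}
$$

To leading order in $m$, the first two inequalities are the upper bound on $\varkappa$ and $\varkappa>(\beta-1)/(\beta-2)$. The other three follow, respectively, from $\alpha\beta>2\alpha+2>\alpha+3+2\varkappa$, from $(\varkappa-1)(\alpha+\varkappa)>\varkappa$, and from $\alpha>\varkappa$ and $\beta>2$.

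Let $q$ be a large prime and $\mathbb F$ the field with $q$ elements.

- **Users** are the linear maps $u:\mathbb F^k\to\mathbb F^n$. The distance between $u$ and $v$ is the rank of $u-v$.
- **Topics** are pairs $p=(P,\varphi)$. Here $P$ belongs to the set $\mathcal P$ of $m$-dimensional subspaces of $\mathbb F^k$, and $\varphi:P\to\mathbb F^n$ is linear. Put $h(u,p)=\operatorname{rank}(u|_P-\varphi)$. User $u$ *follows* $p$ if $h(u,p)=0$. Each user follows $K=|\mathcal P|\sim q^{ma}$ topics.
- **Public items.** For each label, each topic contains a *block* of $d=\lceil q^{\zeta+\lambda-ma}\rceil$ items.
- **Favorites.** Independently, each user $v$ draws a class $c=c(v)$ with law $\pi$, and a *home topic* uniformly among those she follows. With probability $V_{cl}/\pi_c$, her favorite $i(v)$ is a uniform item in block $l$ of that topic. With the remaining probability, it is a new *private item* added to that topic.

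The genre $I_c$ consists of the private favorites of class $c$.

In the states we use, a user's favorite dominates the sum of the $\beta$-th powers of her ratings, so it is essentially all that she passes on. It is negligible in the sum of squares, so similarities are set by the followed topics. This is where $\beta>2$ enters.

**Proposition 5.** *Assume (1). Let $\mathcal K$ be a coherent trap of a reduced model, and let $\eta>0$. For some integer multiple $T$ of its period and all large primes $q$, the classes and favorites can be chosen so that (2) has a trap $\mathcal K_q$ of period $T$ with the following properties.*

- *Along every solution from $\mathcal K_q$, for $0\le\tau\le T$, the popularities of the $I_c$ are within $\eta$ of the $z$-component of a reduced trajectory from $\mathcal K$. Also $\hat r_{ui}<\eta$, and $s_{uv}<\eta$ for $u\ne v$.*
- *For any given positive interior state $(y,z)$ of $\mathcal K$ and $q$ large, some interior point of $\mathcal K_q$ has popularities within $\eta$ of $z$.*

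*Here we assume that $\mathcal K$ has at least one positive interior state.*

The proof is in Appendices C and D.

### D. Proof of Theorem 1

Apply Proposition 4 with a small accuracy $\eta_1$. Select finitely many positive interior states whose $x$-values form a $2\eta_1$-net of the unit ball. Apply Proposition 5 with accuracy $\eta_1\min(1,\rho)$, and then Lemma 3.

On the resulting event, $x(t)$ is within $3\eta_1$ of a trajectory of $\Phi$ on each interval where $\delta\ln(t/t_0)$ lies between consecutive integers. Since $\Phi$ is Lipschitz, the error accumulated over $1/\eta+2$ such intervals is at most $C(\Phi,\eta)\,\eta_1$. For $\eta_1$ small this gives item 1. Item 2 follows from Proposition 5 and Lemma 3. The constants $\rho,\delta,z^*$ were fixed before $q$, so they do not depend on $N=q^{kn}$. ∎

## V. Conclusions

In the region (1), the feedback loop of collaborative filtering can sustain trends indefinitely, and these trends can imitate any flow that points into a ball. Consequently there is no almost-sure convergence theorem valid for all $N$ and $M$ in this region. Strong biases also do not force users into single-item filter bubbles.

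The result concerns what the algorithm can do. The platforms are enormous, the amplitude $\rho$ may be small, and we give no useful lower bound on the cold-start probability. It is therefore compatible with the simulations of Ref. [1]. It leaves open whether non-convergence can be typical, and whether it occurs for $1<\alpha<4$ or $1<\beta\le2$.

## Appendix A: Fluctuations

We prove Lemma 3. Round $t_0\hat r^0$ to a nonnegative integer matrix with row sums $t_0$, and add $r_0$ to every entry. All clicks have positive probability, so this matrix can be reached at time $t_0$.

Up to a bounded error, $r(t)-r(t_0)-\int_{t_0}^tF\,dt'$ is a martingale with bounded increments. By Azuma's inequality it exceeds $t^{2/3}$ with probability $O(e^{-ct^{1/3}})$. With probability tending to one, this never happens for $t\ge t_0$. The row sums are then $t+O(t^{2/3})$, so for $t_0\le t_1\le t$,

$$
t\,\hat r(t)=t_1\hat r(t_1)+\int_{t_1}^tF(\hat r(t'))\,dt'+O(t^{2/3}).
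$$

Without the error term this is Eq. (2). As $F$ is Lipschitz, Gronwall's lemma gives an error $O(t_1^{-1/3})$ on $[t_1,e^Tt_1]$. The image of the trap is at positive distance from the complement of the trap, so the argument can be iterated. ∎

## Appendix B: Universality of the reduced model

We prove Proposition 4. Auxiliary notation is local to this appendix.

### 1. Quadratic networks

**Lemma 6.** *Given $\Phi$, $\eta>0$ and $\kappa\ne0$, there is a system*

$$
\frac{dX_\mu}{d\theta}=\sum_{\nu=1}^JA_{\mu\nu}X_\nu+\kappa X_\mu^2,\qquad A_{\mu\nu}A_{\nu\mu}=0\ \text{ for }\mu\ne\nu,\tag{B1}
$$

*with a trap $\mathcal K_0$ of period one and an observable $x=x^*+\chi\,(X_1,\dots,X_G)$ such that the following hold. The observable maps the interior of $\mathcal K_0$ onto the open unit ball. Trajectories from $\mathcal K_0$ satisfy $|x(\theta)-\Phi_\theta(x(0))|<\eta$ for $0\le\theta\le1$. The sign of $\chi\ne0$ can be prescribed.*

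*Proof.* By uniform approximation on the ball we may take $\Phi$ polynomial. By Brouwer's theorem it has a zero $x^*$. A product is a difference of squares. Hence there are linear forms $\mathcal L_i$ in $(x-x^*,w_1,\dots,w_{i-1})$ and a linear map $\mathcal L$ in $(x-x^*,w)$ such that the substitutions $w_i=\mathcal L_i^2$ turn $\mathcal L$ into $\Phi$. Consider

$$
\begin{gathered}
\dot\psi_i=\psi_i^2+\Lambda(\mathcal L_i-\psi_i),\qquad\dot w_i=\Lambda(\psi_i^2-w_i),\\
\dot o=\Lambda(\mathcal L-o),\qquad\dot o'=\Lambda(o-o'),\qquad\dot x=o'.
\end{gathered}
$$

Let $\Lambda\to\infty$, with $|x(0)|\le1$ and the other initial data bounded. Take the fast variables in the order $\psi_1,w_1,\psi_2,\dots,o,o'$. Each relaxes at rate $\Lambda$ toward a function of $x$ and the earlier ones. So each stays bounded, and after a time $o(1)$ it is within $o(1)$ of its limiting function of $x$. Thus $x(\theta)\to\Phi_\theta(x(0))$ uniformly. For large $\Lambda$, the product of the unit ball with a sufficiently large fixed cube is a trap.

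Replace $w_i$ by $\psi_i'=\psi_i-w_i/\Lambda$, which obeys $\dot\psi_i'=\Lambda(\mathcal L_i-\psi_i')$. Now the only nonlinear term in the equation for a variable is its own square. Each fast variable depends only on $x$, itself and earlier variables. Moreover $x$ depends only on $o'$, which does not depend directly on $x$. So no two distinct variables depend on each other.

Finally, give all variables lacking a square term the same small quadratic coefficient, of either sign. The trap and the estimate persist. Rescaling the variables makes all quadratic coefficients equal to $\kappa$. ∎

### 2. Equilibria and a single pair

On $\mathcal M$ use the coordinates $D_{bc}=C_{bc}/C_{bb}$. Then

$$
\dot D_{bc}=\frac{\sum_eD_{be}\pi_e}{\sum_es_{be}^\alpha\pi_e}\,(s_{bc}^\alpha-D_{bc}).\tag{B2}
$$

The cosines are those of the Gram matrix $D\Gamma D^{\mathsf T}$, where $\Gamma$ is any positive multiple of the Gram matrix of the $V_c$.

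Let $S$ be a nonnegative symmetric matrix with unit diagonal, and let $W_{bc}=S_{bc}^\alpha$. If $\Gamma=W^{-1}SW^{-1}$, then $D=W$ is an equilibrium. With $\Xi=W^{-1}S$, its Jacobian acts on matrices $H$ with zero diagonal by

$$
(\mathcal JH)_{bc}=\alpha S_{bc}^{\alpha-1}\Big[(H\Xi)_{bc}+(H\Xi)_{cb}-S_{bc}\big((H\Xi)_{bb}+(H\Xi)_{cc}\big)\Big]-H_{bc}.\tag{B3}
$$

For two classes $\pm$ with $S_{+-}=s$, this reads

$$
(\mathcal JH)_{+-}=\frac{\mathsf m(s)}2(H_{+-}+H_{-+})-H_{+-},\qquad\mathsf m(s)=2\alpha s^{\alpha-1}\frac{1-s^2}{1-s^{2\alpha}}.
$$

Since $\mathsf m(e^{-x})=2\alpha\sinh x/\sinh\alpha x$, the function $\mathsf m$ increases from $0$ to $2$ with positive derivative. From now on $s$ is the solution of $\mathsf m(s)=1$. We put $w=s^\alpha$ and write $W_*$ for the corresponding $2\times2$ matrix $W$.

Let $s_V=\Gamma_{+-}/\Gamma_{++}$. For $D_{+-}=D_{-+}=D$, the similarity $\tilde s(D)$ of the pair satisfies

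$$
\operatorname{artanh}\tilde s(D)=\operatorname{artanh}s_V+2\operatorname{artanh}D.
$$

We record three facts about the pair.

First, $0<s_V<1$. Indeed, $\operatorname{artanh}x-2\operatorname{artanh}x^\alpha$ has derivative $(1-\mathsf m(x))/(1-x^2)>0$ on $(0,s)$.

Second, $d\tilde s^\alpha/dD=\mathsf m(\tilde s)(1-\tilde s^{2\alpha})/(1-D^2)$, which equals one at $D=w$. Hence

$$
\tilde s(D)^\alpha-D=\kappa(D-w)^2+O(|D-w|^3),\qquad2\kappa=\mathsf m'(s)\tilde s'(w)>0.\tag{B4}
$$

Third,

$$
z_+=\pi_+'\Big[\frac{\pi_+}{\pi_++D\pi_-}+\frac{\pi_-D}{\pi_-+D\pi_+}\Big]
$$

has a nonzero derivative at $D=w$ when $\pi_+/\pi_-$ is large. We fix such a ratio.

### 3. One-way couplings

Take the matrix $A$ of Lemma 6 for the $\kappa$ of (B4). Use classes $(\mu,\pm)$, $1\le\mu\le J$, with proportions $\pi_\pm$ independent of $\mu$. Call a matrix entry *inner* if it joins $(\mu,+)$ and $(\mu,-)$, and *outer* if it joins different pairs.

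For small $\epsilon>0$ put $\delta=\epsilon^{\alpha+1}$. Give $S$ the inner entries $s+\delta\vartheta_\mu$. For each unordered pair $\{\mu,\nu\}$ give it the outer entries

$$
S_{(\mu,\sigma),(\nu,\varsigma)}=\epsilon\,p_\sigma p'_\varsigma.
$$

The positive vectors $p,p'$ depend on the pair and lie in the cone $w<p_-/p_+\le1$. On this cone $W_*^{-1}p>0$.

The outer blocks of $\Gamma$ are $\epsilon(W_*^{-1}p)(W_*^{-1}p')^{\mathsf T}+O(\epsilon^\alpha)$. So $\Gamma$ has positive entries and is strictly diagonally dominant. It is therefore the Gram matrix of the nonnegative independent vectors

$$
\sum_{c\ne b}\sqrt{\Gamma_{bc}}\;\mathbf e_{\{b,c\}}+\Big(\Gamma_{bb}-\sum_{c\ne b}\Gamma_{bc}\Big)^{1/2}\mathbf e_{\{b\}}.
$$

We take $V_b$ to be a fixed small multiple of this vector.

At $\epsilon=0$, the kernel of $\mathcal J$ is spanned by the matrices $H_0^\nu$ that have ones at the two inner entries of pair $\nu$ and zeros elsewhere. On antisymmetric inner entries and on outer entries, $\mathcal J=-1$.

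For $\epsilon>0$, add outer entries to $H_0^\nu$ to obtain a symmetric $H^\nu$ such that $\mathcal JH^\nu$ has zero outer entries. This is possible because the outer–outer part of $\mathcal J$ is $-1+O(\epsilon^{\alpha-1})$. The inner entries of $\Xi$ tend to $(s-w)/(1-w^2)$, and

$$
\Xi_{(\nu,\varsigma),(\mu,\sigma)}=\epsilon\,\frac{p'_\varsigma-wp'_{-\varsigma}}{1-w^2}\,p_\sigma+O(\epsilon^\alpha).
$$

Equation (B3) then gives

$$
H^\nu_{(\mu,\sigma),(\nu,\varsigma)}=\frac{\alpha\epsilon^\alpha}{1-w^2}\,p_\sigma^\alpha\,(p'_\varsigma)^{\alpha-1}(p'_{-\varsigma}-sp'_\varsigma)+o(\epsilon^\alpha).
$$

Outer entries not touching pair $\nu$ are $o(\epsilon^\alpha)$. Substituting once more into (B3), both inner entries of $\mathcal JH^\nu$ at a pair $\mu\ne\nu$ equal

$$
\delta\,\frac{\alpha^2s^{\alpha-1}}{(1-w^2)^2}\,R(p)E(p')+o(\delta),
$$

where

$$
R(p)=\sum_\sigma p_\sigma^\alpha(p_{-\sigma}-sp_\sigma),\qquad
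E(p)=\sum_\sigma p_\sigma^{\alpha-1}(p_{-\sigma}-sp_\sigma)(p_\sigma-wp_{-\sigma}).
$$

The reverse coupling has $R(p')E(p)$ in place of $R(p)E(p')$.

For $p=(1,x)$ we have

$$
E=(x-s)(1-wx)+x^{\alpha-1}(1-sx)(x-w).
$$

This is negative near $x=w$ and positive at $x=s$, so it has a zero in $(w,s)$. At that zero $R>0$, because

$$
(1-wx)R-E=w\,x^{\alpha-1}(1-sx)(1-x^2).
$$

With this $p$ the reverse coupling vanishes. The forward coupling takes every real value as $p'$ varies, since $E$ is homogeneous and takes both signs on the cone. We can thus match all off-diagonal entries of $A$.

At the pair $\nu$ itself, the inner entries of $\mathcal JH^\nu$ are $\delta(\mathsf m'(s)\vartheta_\nu+\text{const}+o(1))$. The constant comes from the outer entries of $H^\nu$ and from the $O(\delta)$ correction that the outer blocks make to the diagonal blocks of $\Xi$. It does not depend on $\vartheta$. Choosing $\vartheta_\nu$ suitably, we obtain

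$$
\mathcal JH^\nu=\delta\sum_\mu A_{\mu\nu}H^\mu+o(\delta).\tag{B5}
$$

### 4. Slow dynamics

Let $\Pi$ be the spectral projection of $\mathcal J$ for the eigenvalues near zero. Write

$$
D=W+\delta\Big(\sum_\mu X_\mu\Pi H^\mu+Y\Big),\qquad\Pi Y=0,\qquad\theta=\delta\tau.
$$

The field (B2) is $C^2$ jointly in $D$ and $\Gamma$. By Taylor's formula and (B5), uniformly on bounded sets,

$$
\frac{dX}{d\theta}=AX+\mathcal Q(X,Y)+o(1),\qquad\delta\frac{dY}{d\theta}=-Y+o(1).
$$

Here $\mathcal Q$ is quadratic, and $\mathcal Q_\mu(X,0)=\kappa X_\mu^2$ by (B4). Hence $Y$ becomes $o(1)$ in time $o(1)$, and $X$ converges to a solution of (B1). For any fixed $\eta_2>0$ and small $\epsilon$, the set $\mathcal K_0\times\{|Y|\le\eta_2\}$ is a trap in $\mathcal M$ of period $1/\delta$.

The deviation of $z_{(\mu,+)}$ from equilibrium is $\delta(\gamma X_\mu+O(\eta_2)+o(1))$, with $\gamma\ne0$ independent of $\mu$. Take $c_g=(g,+)$ and $\rho=\delta\gamma/\chi>0$. Choose $z^*$ so that the equilibrium has $x=x^*$. With small enough accuracies in Lemma 6 and in $\eta_2$, this gives the required approximation. The states $D=W+\delta\sum_\mu X_\mu H_0^\mu$ are positive and have $Y=o(1)$, which gives the required initial states.

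The product of this trap with a sufficiently small ball normal to $\mathcal M$ is a trap $\mathcal K$ of (3) with the same properties.

It remains to check coherence. At the equilibrium with $\epsilon=0$, only the partner class contributes to $\mathsf T_b$. So $\mathsf T_b$ has rank one, with nonzero eigenvalue $\mathsf m(s)/2=\frac12$. Trajectories from $\mathcal K$ stay within $o(1)$ of this equilibrium, and coherence follows from Gronwall's lemma. ∎

## Appendix C: Counting users and topics

Asymptotic notation now refers to $q\to\infty$ and is uniform in users, topics and items. We use two standard counts. The space $\mathbb F^x$ has $\sim q^{j(x-j)}$ subspaces of dimension $j$. There are $\sim q^{j(x+y-j)}$ matrices of size $x\times y$ and rank $j$.

For users at distance $j$ put

$$
B_{uv}=q^{-\alpha mj-m(j-a)_+}.
$$

Let $\mathsf N$ be the adjacency matrix of distance one, and let $\mathsf H=\sum_{j=1}^kq^{-\beta\phi j}\mathsf N^j$.

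**Lemma 7.**

1. *Users $u,v$ at distance $j$ follow $\sim Kq^{-mj}$ common topics if $j\le a$, and none otherwise. Over all the other topics,*
$$\sum_pq^{-\phi h(u,p)-\phi h(v,p)}\lesssim Kq^{-mj-\Delta\max(1,j-a)}.$$
2. *Let $h=h(u,p)$. The sum of $B_{uv}$ over followers $v$ of $p$ at distance $j$ from $u$ is $\sim q^\zeta$ if $(h,j)=(0,a-1)$, and $\lesssim q^{\zeta-\phi h-1/2}$ otherwise. Over all followers of $p$, $\max B_{uv}\le q^{-\phi h}$ and $\sum B_{uv}^2\lesssim Kq^{-2\phi h}$.*
3. *$\sum_vB_{uv}\sim\bar Z:=q^{a(m+n-\alpha m)}$, and distances other than $a$ contribute $o(\bar Z)$.*
4. *$\mathsf H$ has row sums $O(1/q)$, and $B\mathsf H\lesssim B/q$ entrywise.*

*Proof.* (1) Common topics correspond to subspaces $P\subset\ker(u-v)$, which gives their number.

For a general topic, let $U_1$ and $U_2$ be the kernels of $u|_P-\varphi$ and $v|_P-\varphi$, and put $U_0=U_1\cap U_2$. Let $h_i$ be the codimension of $U_i$ in $P$. Then $U_1+U_2$ has codimension $e=h_1+h_2-h_0$. Since $U_0\subset\ker(u-v)$, the topics in the sum have $h_0\ge\max(1,j-a)$.

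Choose $U_0,P,U_1,U_2,\varphi$ in this order. After division by $K$, given values of $h_0,h_1,h_2$ contribute at most a constant times $q$ to the power

$$
(m-h_0)(h_0-j)+\sum_{i=1}^2h_i(h_0-h_i)+ne-\phi(h_0+e).
$$

The first term is at most $-mj+(m+a)h_0$. The second is at most $a(h_0-e)$, because $h_i\le m\le a$. As $n-\phi=a$, the total is at most $-mj-\Delta h_0$.

(2) The followers of $p$ are at distances $h+i$ from $u$, where $0\le i\le a$. There are $\sim q^{ah+i(a+n-h-i)}$ at each such distance. With $g=a-i$, their total weight is asymptotic to $q^{\zeta-\phi h}$ times $q$ to the power

$$
(h-g)(g-\omega)-m(h-g)_+-(\omega-1).
$$

If $g\le h$, then $g\le m$ and this is at most $1-\omega$. The same bound holds if $g>h$ and $g\ge3$. The remaining cases $(h,g)=(0,1),(0,2),(1,2)$ give $0$, $\omega-3$ and $-1$. The last two assertions follow from the same count, using $\phi\le\alpha m$, $h\le m$ and $a+n\le2\alpha m$.

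(3) Distance $j$ contributes the exponent $j(m+2a-\omega-j)-m(j-a)_+$. This increases strictly up to $j=a$ and decreases strictly afterwards.

(4) A user $v'$ has at most $q^{k+n}$ neighbors $v$. If $v$ is closer to $u$ than $v'$ is, then the image of $v'-v$ lies in that of $v'-u$. There are at most $q^{2k}$ such $v$, and each has $B_{uv}\le q^{(\alpha+1)m}B_{uv'}$. By (4), $B\mathsf N\le2q^{\beta\phi-1}B$, and $\mathsf N$ has row sums at most $q^{\beta\phi-1}$. ∎

We next fix the random choices. Consider sets of users specified by any of the following: their distance from a given user, a topic they follow, and a subspace on which they agree with a given user (exactly or at least). In each set, count the users with prescribed values of some of: class, home topic, label (or being private), and public favorite.

There are polynomially many such counts in $q$, and each is binomial. By Bernstein's inequality we can fix an outcome in which every count with mean $\bar n$ is within $\sqrt{\bar n}\ln q+\ln^2q$ of $\bar n$. Thus every count is at most $2\bar n+2\ln^2q$, and is $\sim\bar n$ if $\bar n\gtrsim q$.

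Put $\ell=q^{-\lambda}$. By (4) and the definitions,

$$
\ell dK\sim q^\zeta,\qquad\ell\sqrt d\ge q,\qquad\ell^{\beta-1}q^\zeta=1/q.\tag{C1}
$$

Let $e_{ui}=q^{-\phi h(u,p)}$ for a public item $i$ of topic $p$, and $e_{ui}=0$ for a private item. Define

$$
\bar X_{ui}=\sum_{v:\,i(v)=i}B_{uv}+\ell e_{ui},\qquad\hat B_{ui}=\max\{B_{uv}:v\ne u,\ i(v)=i\},
$$

with $\max\emptyset=0$. Applying the bound on counts at each distance, together with Lemma 7(2), gives

$$
\bar X_{ui}\lesssim\mathbf 1_{i=i(u)}+\ell e_{ui}+\hat B_{ui}\ln^2q,\qquad
\sum_{i\in p}\hat B_{ui}^2\lesssim q^{-2\phi h(u,p)}\ln^2q.\tag{C2}
$$

Consequently

$$
\Big(\sum_{i\in p}\bar X_{ui}^2\Big)^{1/2}\lesssim\ell\sqrt d\;q^{-\phi h(u,p)}.\tag{C3}
$$

## Appendix D: The trap of the full model

We prove Proposition 5. Constants are chosen in this order: $T$ large, then a new parameter $\epsilon$ small, then $q$ large. Terms that are $o(1)$ can therefore be absorbed into $O(\epsilon^{3/2})$. Constants depend on $T$ only when they carry that subscript.

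### 1. Definition

Put $X_u=\bar Z\hat r_u$, so that $\dot X_u=\bar ZF_u-X_u$. For $P\in\mathcal P$, let $y_u(P)\in\mathbb R^L$ list the means of $X_{ui}/\ell$ over the blocks of the topic $(P,u|_P)$.

The *roughness* of a vector on a topic is its Euclidean distance, divided by $\ell\sqrt d$, from the vectors that are constant on each block and zero on private items.

Let $\mathcal K_q$ be the compact set of states satisfying the following conditions.

- **(a)** $X_{ui}\le4\bar X_{ui}/\pi_{\min}$ and $X_{u,i(u)}\ge\frac12$ for all $u,i$.
- **(b)** Each $X_u$ has roughness at most $\epsilon^{3/4}$ on each topic that $u$ follows.
- **(c)** With $z$ the popularities of the $I_c$, there is $y$ such that $(y,z)\in\mathcal K$ and the deviation $\xi_u(P)=y_u(P)-y_{c(u)}$ has supremum norm $\|\xi\|\le\epsilon$.

Start a solution in $\mathcal K_q$. Run the reduced model from the state given by (c), and define $\xi$ relative to that trajectory. We work up to time $T$, stopping earlier if (a) or (b) fails by a factor of two or if $\|\xi\|=\epsilon^{7/8}$. We will see that stopping does not occur.

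### 2. Similarities and favorites

On a common topic, the rough parts are orthogonal to the block-constant parts. On the other topics we use Cauchy–Schwarz, (C3) and Lemma 7(1). For users at distance $j\le a$, with $Q=\ker(u-v)$, this gives

$$
s_{uv}=q^{-mj}\big(\tilde s_{uv}+O(\epsilon^{3/2})\big),\qquad
\tilde s_{uv}=\frac{\operatorname{avg}_{P\subset Q}\,y_u(P)\cdot y_v(P)}{\big(\operatorname{avg}_P|y_u(P)|^2\,\operatorname{avg}_P|y_v(P)|^2\big)^{1/2}}.\tag{D1}
$$

Here $\tilde s_{uv}=s_{c(u)c(v)}+O(\|\xi\|)$. For $j>a$, the same estimate and $\alpha\Delta\ge m+1$ give $s_{uv}^\alpha=o(B_{uv})$. Thus $s_{uv}^\alpha\le2B_{uv}$ for all pairs. By Lemma 7(3),

$$
Z_u/\bar Z=Z_{c(u)}+O(\epsilon^{7/8}),\qquad\pi_{\min}\le Z_{c(u)}\le1.
$$

Next we show that users pass on essentially only their favorites. For $i\ne i(v)$, condition (a) and (C2) give

$$
f_i(X_v)\lesssim\ell^\beta e_{vi}^\beta+\hat B_{vi}^\beta\ln^{2\beta}q.
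$$

For an item $i$ of topic $p$, the definition of $\mathsf H$ gives

$$
\hat B_{vi}^\beta\le\sum_{v':\,i(v')=i}\mathsf H_{vv'},\qquad
e_{vi}^\beta\le\sum_{v'\text{ follows }p}(\mathrm{Id}+\mathsf H)_{vv'}.
$$

Also $\sum_ie_{vi}^\beta\le\sum_ie_{vi}^2\lesssim dK$, by Lemma 7(1) with $j=0$. With (C1) and Lemma 7(4), this yields $f_{i(v)}(X_v)=1-o(1)$. With Lemma 7(2) in addition, it yields

$$
\sum_{v:\,i(v)\ne i}B_{uv}f_i(X_v)\lesssim\ell^\beta q^\zeta e_{ui}+\frac{\ln^{2\beta}q}q\sum_{v':\,i(v')=i}B_{uv'}=o(\bar X_{ui}).
$$

Therefore

$$
\bar ZF_{ui}=\frac{\bar Z}{Z_u}\sum_{v:\,i(v)=i}s_{uv}^\alpha+o(\bar X_{ui}).\tag{D2}
$$

This is at most $3\bar X_{ui}/\pi_{\min}$. At $i=i(u)$, the term $v=u$ alone shows that $\bar ZF_{ui}\ge\frac34$. So (a) holds strictly at all positive times.

### 3. The followed topics

Consider (D2) on the topic $(P,u|_P)$. By Lemma 7(2) and the argument for (C2), the private items and all distances other than $a-1$ contribute a vector of norm $o(\ell\sqrt d)$.

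At distance $a-1$, the kernel $Q$ of $u-v$ is one of the $\sim q^{a-1}$ subspaces of dimension $m+1$ containing $P$. Fix $Q$, an item $i$ of label $l$, and a class $c$ with $V_{cl}>0$. By the last inequality of (4), the number of users with this kernel, favorite and class is $\sim q^{(a-1)n}V_{cl}/(Kd)$. Moreover

$$
q^{a-1}\,q^{(a-1)n}\,q^{-\alpha m(a-1)}/(Kd)\sim\ell.
$$

So the main term of (D2) at $i$ is $\ell\,\big(\sum_cs_{c(u)c}^\alpha V_{cl}/Z_{c(u)}+O(\epsilon^{7/8})\big)$. Thus $\bar ZF_u$ has roughness $O(\epsilon^{7/8})$. Since roughness is a seminorm, (b) also holds strictly at positive times.

To describe the block means, we define two ways of sampling $(Q,v)$ from $(u,P)$.

- **Type I**, for a class $c$ and label $l$ with $V_{cl}>0$. Choose a uniform $Q\supset P$ of dimension $m+1$. Choose $v$ uniformly among the users with $v|_Q=u|_Q$, class $c$, home topic $(P,u|_P)$ and label $l$.
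- **Type II**, for a class $c$. Choose a uniform $Q\in\mathcal P$. Choose $v$ uniformly among the users of class $c$ with $v|_Q=u|_Q$.

In both cases $\ker(u-v)=Q$ with probability $1-o(1)$, and we compute $\tilde s_{uv}$ with the sampled $Q$. Averaging (D2) over a block, and using (D1) and Lemma 7(3), gives

$$
\dot y_{ul}(P)=\frac{\sum_cV_{cl}\,\mathbb E^{\rm I}_{c,l}[\tilde s_{uv}^\alpha]}{\sum_c\pi_c\,\mathbb E^{\rm II}_c[\tilde s_{uv}^\alpha]}-y_{ul}(P)+O(\epsilon^{3/2}).\tag{D3}
$$

Likewise, Lemma 7(3) and $f_{i(v)}(X_v)=1-o(1)$ give

$$
\sum_{i\in I_c}F_{ui}=\pi_c'\,s_{c(u)c}^\alpha/Z_{c(u)}+O(\|\xi\|+\epsilon^{3/2}).\tag{D4}
$$

We now linearize (D3), using three kinds of Markov operators on pairs $(u,P)$.

- $\mathsf E$ replaces $P$ by a uniform element of $\mathcal P$.
- $\mathsf G$ replaces $P$ by a uniform hyperplane of a uniform $(m+1)$-dimensional subspace containing $P$.
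- A *jump* $\mathsf J$ samples $(Q,v)$ by type I or II and moves to $(v,P')$. Each comes in two versions: $P'$ is uniform either in $\mathcal P$ or among the $m$-dimensional subspaces of $Q$.

For users of class $b$ we obtain

$$
\dot\xi=-\xi+\mathsf A_b\mathsf G\xi+\mathsf B_b\mathsf E\xi+\sum_{\mathsf J}\mathsf C_{b,\mathsf J}\,\mathsf J\xi+O(\epsilon^{3/2}).\tag{D5}
$$

The $L\times L$ coefficient matrices depend on time. They are bounded independently of $q$ and $T$, and $\mathsf A_b+\mathsf B_b=\mathsf T_b$.

Gronwall's lemma gives $\|\xi\|\le C_T\epsilon<\epsilon^{7/8}$, so stopping does not occur. By (D4), the popularities stay within $O_T(\epsilon)$ of the reduced trajectory.

### 4. Mixing

To recover (c) at time $T$, we must show that differences within a class die out.

**Lemma 8.** *In the operator norm induced by the supremum norm, $\|\mathsf G^m-\mathsf E\|=o(1)$. Any fixed product of the operators $\mathsf G,\mathsf E,\mathsf J$ that contains at least $m+4$ jumps maps functions bounded by one to functions that are constant up to $o(1)$.*

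*Proof.* With probability $1-o(1)$, a step of $\mathsf G$ lowers by one the dimension of the intersection with the initial subspace, until that intersection is zero. After $m$ steps the law is invariant under the stabilizer of the initial subspace. This stabilizer is transitive on the elements of $\mathcal P$ that meet the initial subspace trivially, and these form a fraction $1-o(1)$ of $\mathcal P$ because $2m<k$. This proves the first claim.

For the second claim, run the corresponding Markov chain from $(u_0,P_0)$. Let $(Q_i,u_i)$ be the sample at jump $i$. The subspaces evolve autonomously, so we may condition on all of them.

Jump $i+1$ depends on $u_i$ only through $u_i|_{Q_{i+1}}$. Each extension of $u_{i-1}|_{Q_i}$ to $Q_i+Q_{i+1}$ is shared by at least $q^{(a-m-2)n}$ users. The class, home topic and label required at jump $i$ had probability $\gtrsim q^{-ma}$. By the fourth inequality of (4) and the concentration of counts, all extensions are asymptotically equally likely.

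Up to $o(1)$ in total variation, the restrictions $u_i|_{Q_{i+1}}$ for $i\le m+3$ therefore have the same law as when each $u_i$ is uniform subject only to $u_i|_{Q_i}=u_{i-1}|_{Q_i}$. In that case $u_{m+3}$ is uniform among the maps that agree with $u_0$ on $Q_1\cap\dots\cap Q_{m+3}$.

This intersection is zero with probability $1-o(1)$. If one of the jumps $2,\dots,m+3$ has type II, its subspace meets $Q_1$ trivially with that probability, since $2m+1\le k$. Otherwise all these jumps have type I. Then, for $2\le i\le m+2$, a given nonzero vector of $Q_i$ lies in $Q_{i+1}$ with probability $o(1)$. The dimension of the intersection thus drops at each of these $m+1$ steps until it is zero.

Finally, by the first claim, the subspace from which jump $m+4$ starts is asymptotically uniform. Hence the outcome of that jump, and everything after it, has a law independent of $(u_0,P_0)$ up to $o(1)$. ∎

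### 5. Closing the trap

Let $\mathcal T(\tau,\tau')$ be the propagator of (D5) without the jumps and the error term. Note that $\mathsf{GE}=\mathsf{EG}=\mathsf E$.

On the range of $\mathsf E$, the propagator decays by coherence. On the kernel of $\mathsf E$, it is $e^{-(\tau-\tau')}$ times a Dyson series in $\mathsf A_b\mathsf G$. By Lemma 8, the terms of order at least $m$ sum to $o(1)$. Hence, for large $q$,

$$
\|\mathcal T(\tau,\tau')\|\le Ce^{-(\tau-\tau')/4},\qquad0\le\tau'\le\tau\le T,
$$

with $C$ independent of $T$.

Iterate Duhamel's formula for (D5) $m+4$ times. This splits $\xi(T)$ into three parts.

- The terms with fewer than $m+4$ jumps acting on $\xi(0)$ total at most $C'(1+T)^{m+3}e^{-T/4}\epsilon$. We choose the multiple $T$ so that this is at most $\epsilon/4$.
- The error terms total $O_T(\epsilon^{3/2})$.
- The remaining term has $m+4$ jumps acting on $\xi$ at earlier times, and has size $O_T(\epsilon)$.

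In the last term, expand each $\mathcal T$ in its Dyson series, which converges uniformly in $q$. Each jump prescribes the class of the next user. So the matrix coefficient of each product of operators depends on the initial user only through her class. By Lemma 8, this term depends only on the class, up to $o(1)$.

Add this class-dependent vector to $y(T)$, and call the result $y'$. Then $|y_u(P)-y'_{c(u)}|\le\epsilon/2$ at time $T$. Together with the actual popularities, $y'$ is within $O_T(\epsilon)$ of the time-$T$ image of $\mathcal K$. For small $\epsilon$ it is therefore interior to $\mathcal K$. All three conditions hold strictly, so the time-$T$ map sends $\mathcal K_q$ into its interior.

Along the solution, $s_{uv}\lesssim q^{-m}$ for $u\ne v$. By (a) and (C2), $\hat r_{ui}\lesssim1/\bar Z$. Both bounds tend to zero.

It remains to produce interior points. Let $(y,z)$ be a positive interior state of $\mathcal K$, with coefficients $C_{bc}$. Then $1\le C_{bb}\le1/\pi_{\min}$. Let $\hat r_{ui}$ be proportional to

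$$
\sum_{v:\,i(v)=i}C_{c(u)c(v)}B_{uv}.
$$

By Lemma 7(3), the normalizing sum is $\sim\bar Z\sum_cC_{c(u)c}\pi_c=\bar Z$, so (a) holds strictly. The counts of Section D.3 give roughness $o(1)$, block means $y_{c(u)}+o(1)$ and popularities $z+o(1)$. This state is interior to $\mathcal K_q$, which completes the proof of Proposition 5. ∎
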